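\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\A}{\mathcal A}

\title{Blind Unique Decoding of Fixed Codes\\ under Channel Switching and Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Guessing Random Additive Noise Decoding (GRAND) under switching or drift are obtained from random codebooks. We prove guarantees for a prescribed code. Assume that the output laws share a common component, have an integrable envelope, and are separated for distinct inputs. For every length-$n$ code of linear minimum distance and every finite class $\cS$ of state paths, there is a pilot-free query order, with code-dependent weights, whose error probability on each path is at most $6P^*_p+9e^{-E_0n}$. Here $P_p^*$ is the error probability of a maximum-likelihood receiver that knows the path but loses $O(1+\log|\cS|)$ random symbols, and $E_0>0$ is explicit. The code therefore keeps its own error exponent, up to $E_0$, under $o(n)$ switches among finitely many states and, for compact families of positive continuous densities, under $o(n)$ total drift. It keeps vanishing error under $O(\sqrt n/\log n)$ switches. A two-state channel shows that both switching budgets and the erasure count are order optimal and that some threshold $E_0$ is necessary. For a finite static family with distinct output laws, no distance assumption is needed. For positive discrete channels we give a single-letter threshold, which is exact for a pair of binary symmetric channels.
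\end{abstract}

\section{Introduction}

A receiver that does not know how the channel varies cannot order its GRAND queries \cite{duffy,solomon} by the true likelihood. Razeghi \cite{razeghi} bounds the resulting loss for random-subset codebooks, using a state-path mixture for switching and periodic pilots for drift. He points out that this analysis does not give the block error probability of a fixed structured code. A deployed system, however, has one code. The question is whether a blind receiver can match the error probability that this code has under informed maximum-likelihood (ML) decoding, even when that probability is exponentially small.

Universal decoding answers the question for random codes. The random-coding exponent is attainable without channel knowledge on memoryless channels \cite{ck}, on finite-state channels \cite{ziv}, and on more general families \cite{fl}. Noise-guessing versions appear in \cite{miyamoto,razeghi2}. Typical random codes and expurgated codes are studied in \cite{tamir}, and a single good code for a subexponential channel family is extracted in \cite{elkayam}. The competitive minimax criterion of Feder and Merhav \cite{fm} asks for the largest fraction of the informed exponent that is universally attainable. Akirav and Merhav evaluate it for several ensembles \cite{akirav}.

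Other work addresses prescribed codes. Sharp-threshold and counting arguments convert list decodability into unique decodability on a known symmetric channel, at a slightly lower noise level \cite{tz,ru,psw}. Decoded words serve as pilots in \cite{bodet}, and the algebraic structure of polar codes is used for blind decoding in \cite{choi}.

In the universality theorems above, the code is drawn or selected as part of the proof. The results for prescribed codes do not preserve error exponents. We know of no published theorem that gives an arbitrary prescribed code its informed error exponent under blind unique decoding.

We compare the two receivers directly. Let $P(s)$ be the blind error probability on a path $s$ from a finite class $\cS$. Let $P_p^*(s)$ be the informed ML error probability when each observation is erased with probability $p$. Under the regularity and separation conditions of Section~\ref{sec:model}, every code of linear distance has a mixture query order with
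\begin{equation}
P(s)\le 6P_p^*(s)+9e^{-E_0n}\quad\text{for all }s\in\cS,\qquad np=O(1+\ln|\cS|).
\label{eq:intro}
\end{equation}
Ignorance of the path thus costs no more than a number of erasures proportional to the description length of the path, apart from a constant factor and an exponentially small floor.

A natural approach is to decode under every path with $m$ symbols held out, and then to compare the candidates on those symbols, as in estimator selection by tests \cite{birge}. The usual bound on the failure of this comparison is $|\cS|e^{-\Theta(m)}$. For $m=o(n)$ it is far above an exponentially small ML error probability. Our main step shows that, for the optimal blind rule, a factor of this kind \emph{multiplies the blind error probability itself}. The resulting term can be absorbed into the left-hand side.

We obtain two temporal guarantees for codes of linear distance. First, under switching among finitely many states, the informed exponent is preserved up to $E_0$ with $o(n)$ switches, and vanishing error is preserved with $O(\sqrt n/\ln n)$ switches. Neither budget can be enlarged in general. For finite families with distinct output laws, the distance assumption is unnecessary when there is no switch, but it cannot be dropped once one switch is allowed.

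Second, for compact families of positive continuous densities, the exponent is preserved up to $E_0$ under within-block drift of total variation $o(n)$. In the generalized-Gaussian model of \cite{razeghi}, every code of linear distance that is reliable with channel knowledge is reliable without pilots, however fast the parameter changes between blocks. Finally, for positive discrete channels and worst-path error, a second argument replaces the small constant $E_0$ by a single-letter threshold.

\section{Soft GRAND Model and Erasure Control}
\label{sec:model}

Logarithms are natural unless a base is shown. The input alphabet $(\A,\oplus)$ is a finite Abelian group. In state $\theta\in\Theta$, the channel has density $w_\theta(\cdot|x)$ with respect to a $\sigma$-finite measure on $\cY$. We call these densities \emph{rows}. A path $s\in\Theta^n$, chosen independently of the message, gives
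\[
W_s(y|x)=\prod_{i=1}^n w_{s_i}(y_i|x_i).
\]
The transmitted word is uniform on a fixed code $\cC\subset\A^n$ with $|\cC|\ge2$. The code need not be linear.

A \emph{blind} decoder knows $\cC$, the channel family, and a class $\cS$ containing the path. It may randomize, and it returns one codeword. Its error probability on $s$ is $P(s)$. We write $P^*(s)$ for the ML error probability when $s$ is known. We write $P_p^*(s)\ge P^*(s)$ for the same quantity when the observations are erased independently with probability $p$.

Fix a reference decision $z(y)\in\A^n$. For a distribution $\rho$ on a finite class $\cS$, the \emph{$\rho$-mixture order} queries corrections $e$ by nonincreasing
\begin{equation}
Q_\rho(e|y)\propto\sum_{s\in\cS}\rho(s)\,W_s\bigl(y\,|\,z(y)\oplus e\bigr).
\label{eq:order}
\end{equation}
As in \cite{razeghi}, this is a mixture of path-conditioned correction posteriors. Here the posterior of path $s$ has weight proportional to $\rho(s)\sum_{x\in\A^n}W_s(y|x)$. Without abandonment, the first codeword found maximizes the mixture likelihood. The decoder therefore minimizes $\sum_s\rho(s)P(s)$ under any tie rule.

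We use the following regularity condition.
\begin{itemize}
\item[(R)] There are a probability density $q$, a constant $\kappa\in(0,1]$, and a function $\bar w$ with $M=\int\bar w<\infty$ such that $\kappa q\le w_\theta(\cdot|x)\le\bar w$ for every row.
\end{itemize}
The upper bound is automatic for finite $\Theta$. Likelihood ratios may be unbounded.

Put $H(f,g)=1-\int\sqrt{fg}$. For $\delta,\gamma\in(0,1]$, we use one of two separation conditions.
\begin{itemize}
\item[(S1)] Distinct codewords differ in at least $\delta n$ positions, and $H(w_\theta(\cdot|x),w_{\theta'}(\cdot|x'))\ge\gamma$ whenever $x\ne x'$.
\item[(S2)] Distinct paths of $\cS$ differ in at least $\delta n$ positions, and $H(w_\theta(\cdot|x),w_{\theta'}(\cdot|x'))\ge\gamma$ whenever $\theta\ne\theta'$.
\end{itemize}
Condition (S1) leaves the paths unrestricted, and (S2) leaves the code unrestricted.

Conditions of both kinds are needed. If $w_\theta(\cdot|x)=w_{\theta'}(\cdot|x')$ with $x\ne x'$, no blind decoder can distinguish the repetitions of $x$ and $x'$ on the two constant paths. For the common component in (R), let a binary input $x$ produce $(x,Z)$ in one state and $(Z,x)$ in the other, where $Z$ is a fair bit. The constant paths satisfy (S2), and $\cC=\{0,1\}^n$ has zero informed error. Yet every blind decoder errs with probability at least $(1-2^{-n})/2$ on one of them.

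The first lemma bounds the effect of random erasures on a small error probability.

\begin{lemma}[Erasure Control]
\label{lem:erase}
Given $U=u$, let $Y$ have density $\prod_i w_{u,i}(y_i)$, where $w_{u,i}\ge\kappa q$. Form $\widetilde Y$ by replacing each coordinate, independently with probability $p$, by an independent sample from $q$. If $0\le g\le1$, $L\ge0$, and $\E g(U,Y)\le e^{-L}$, then
\[
\E g(U,\widetilde Y)\le\exp\left(-L+\frac{np}{\kappa}\sqrt{\frac{L}{2n}}\right).
\]
\end{lemma}

\begin{proof}
Assume $p>0$. Given $U$, the variables $T_i=q(Y_i)/w_{U,i}(Y_i)$ are independent, have mean one, and lie in $[0,1/\kappa]$. The likelihood ratio of $(U,\widetilde Y)$ to $(U,Y)$ is
\[
Z=\prod_i\bigl(1+p(T_i-1)\bigr)\le e^{p\sum_i(T_i-1)}.
\]
Hoeffding's lemma gives $\E Z^t\le e^{t^2b^2}$ for $t>0$, where $b=p\sqrt{n/8}/\kappa$. For $t>1$, H\"older's inequality then gives $\E[gZ]\le\exp(-L+L/t+tb^2)$. If $\sqrt L>b$, take $t=\sqrt L/b$ to obtain $\exp(-L+2b\sqrt L)$, as claimed. Otherwise the claimed bound is at least one.
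\end{proof}

A receiver can fill erased positions with samples from $q$. The lemma therefore bounds the optimal error probability after erasures.

\section{Finite-Block Reliability of a Fixed Code}

For $h\in(0,1]$, define
\begin{equation}
\zeta=\frac{h}{250},\qquad B=\ln\frac{2M}{\zeta},\qquad E_0=\frac{\kappa^2h^2}{500}.
\label{eq:const}
\end{equation}
Then $B>1$ and $E_0\le\zeta/2$. We have not optimized these constants.

\begin{theorem}[Blind Decoding versus Informed Decoding with Erasures]
\label{thm:main}
Let $\cS$ be finite. Assume (R) and either (S1) or (S2), and set
\[
h=\delta\gamma,\qquad m=\Bigl(\frac B\zeta\Bigr)^2+\frac2\zeta\ln|\cS|,\qquad p=\min\Bigl\{1,\frac mn\Bigr\}.
\]
There are weights $\rho$ and a possibly randomized tie rule, both depending on $\cC$, for which the $\rho$-mixture order satisfies
\begin{equation}
P(s)\le6P_p^*(s)+9e^{-E_0n}\qquad\text{for every }s\in\cS.
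\label{eq:main}
\end{equation}
Consequently, whenever $0\le L\le E_0n$ and $P^*(s)\le e^{-L}$,
\begin{equation}
P(s)\le15\exp\left(-L+\frac m\kappa\sqrt{\frac L{2n}}\right).
\label{eq:mainL}
\end{equation}
\end{theorem}

The bound on a path uses the informed error probability on that path only. The code may be unreliable on the other paths of $\cS$.

We derive the theorem from a statement about pruning lists. Let $\cU$ be a finite set of hypotheses with prior $\pi$. Under $u$, the observation has density $W_u(y)=\prod_iw_{u,i}(y_i)$, where $\kappa q\le w_{u,i}\le\bar w$. Let $\perp$ be a symmetric \emph{conflict} relation on $\cU$. A subset of $\cU$ is \emph{conflict-free} if it contains no pair $u\perp v$.

Let $I\subset\{1,\ldots,n\}$ contain each index independently with probability $p$, independently of $(U,Y)$, and let $J$ be its complement. For each $J$, fix a measurable list decoder $\cL_J(y_J)\subset\cU$ with lists of size at most $\Lambda$, where $\Lambda\ge1$. Put $\varepsilon=\Pp\{U\notin\cL_J(Y_J)\}$.

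\begin{lemma}[List Pruning]
\label{lem:prune}
Suppose that $\pi(u)\le e^{\zeta n}\pi(v)$ for all $u,v$, and that $\sum_iH(w_{u,i},w_{v,i})\ge hn$ whenever $u\perp v$. Let $p=m/n$, where
\[
(B/\zeta)^2+\frac{16}{h}\ln\Lambda\le m\le n.
\]
Then some rule maps $Y$ to a conflict-free set that misses $U$ with probability at most $5\varepsilon+\frac32e^{-E_0n}$.
\end{lemma}

\begin{proof}
Write $\mu(u,y)=\pi(u)W_u(y)$ and $\mu_J(u,y_J)=\pi(u)W_u(y_J)$, where $W_u(y_J)$ is the marginal density. Let $R$ be the least miss probability of a conflict-free rule that observes $Y$. Let $R_p$ be the least miss probability of one that observes $(J,Y_J)$. Then
\[
R_p=\E_I\int r_J(y_J)\,dy_J,\qquad
r_J(y_J)=\min_{F\text{ conflict-free}}\ \sum_{u\notin F}\mu_J(u,y_J).
\]
A conflict-free set omits a member of each conflicting pair. Hence
\begin{equation}
\min\{\mu_J(u,y_J),\mu_J(v,y_J)\}\le r_J(y_J)\qquad(u\perp v).
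\label{eq:risk}
\end{equation}
Apply Lemma~\ref{lem:erase} to the optimal rule for $Y$, with $e^{-L}=\max\{R,e^{-E_0n}\}$. Since $\sqrt{E_0/2}/\kappa\le h/8$, this gives
\begin{equation}
R_p\le e^{hm/8}\bigl(R+e^{-E_0n}\bigr).
\label{eq:Rp}
\end{equation}
It remains to bound $R$ by a small multiple of $R_p$ plus the terms in the statement.

\emph{Step 1: a conflict-free rule.} We may discard outputs at which $\bar w$ is zero or infinite. Put $\lambda_{u,i}=\ln[\bar w(y_i)/w_{u,i}(y_i)]\in[0,\infty]$. Call $u$ \emph{admissible} at $y$ if
\begin{equation}
\Pp_I\{u\in\cL_J(y_J)\}\ge\frac34
\qquad\text{and}\qquad
\sum_i[\lambda_{u,i}-B]^+\le\zeta n.
\label{eq:adm}
\end{equation}
By Markov's inequality, the true hypothesis violates the first condition with probability at most $4\varepsilon$. Under $u$,
\[
\E\, e^{[\lambda_{u,i}-B]^+}\le1+Me^{-B}=1+\zeta/2.
\]
The true hypothesis therefore violates the second condition with probability at most $e^{-\zeta n/2}\le e^{-E_0n}$.

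An admissible $u$ is \emph{beaten} if some admissible $v\perp u$ has $\mu(v,y)\ge\mu(u,y)$. The admissible hypotheses that are not beaten form a conflict-free set. If $P_{\rm b}$ is the probability that the true hypothesis is admissible and beaten, then
\begin{equation}
R\le4\varepsilon+e^{-E_0n}+P_{\rm b}.
\label{eq:Rsplit}
\end{equation}

\emph{Step 2: a beaten hypothesis nearly loses on both parts of a random split.} Fix $y$, and let $v$ beat $u$. All $\lambda_{u,i}$ and $\lambda_{v,i}$ are finite. Put
\[
\ell_i=\ln\frac{w_{v,i}(y_i)}{w_{u,i}(y_i)},\qquad
\ell_I=\sum_{i\in I}\ell_i,\qquad
T=\ln\frac{\mu(v,y)}{\mu(u,y)}\ge0.
\]
We have $|\ell_i|\le\max\{\lambda_{u,i},\lambda_{v,i}\}$. By \eqref{eq:adm}, we can write $\ell_i=\ell_i'+\ell_i''$ with $|\ell_i'|\le B$ and $\sum_i|\ell_i''|\le2\zeta n$. Use the variance for the first part and the triangle inequality for the second. This gives
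\[
\E_I\Bigl|\ell_I-p\sum_i\ell_i\Bigr|\le B\sqrt m+4\zeta m\le5\zeta m.
\]
The condition on $\pi$ gives $|T-\sum_i\ell_i|\le\zeta n$. Thus, with probability at least $7/8$, we have $|\ell_I-pT|\le41\zeta m$. Since $T\ge0$ and $0\le p\le1$, this implies
\begin{equation}
\ell_I\ge-41\zeta m,\qquad T-\ell_I\ge-41\zeta m.
\label{eq:both}
\end{equation}
Here $\ell_I=\ln[W_v(y_I)/W_u(y_I)]$ and $T-\ell_I=\ln[\mu_J(v,y_J)/\mu_J(u,y_J)]$. Because $\frac32\cdot41\zeta\le h/4$, \eqref{eq:both} and \eqref{eq:risk} yield
\begin{equation}
\mu(u,y)=\mu_J(u,y_J)\,W_u(y_I)\le e^{hm/4}\,r_J(y_J)\sqrt{W_u(y_I)W_v(y_I)}.
\label{eq:factor}
\end{equation}

Next, $H_I(u,v)=\sum_{i\in I}H(w_{u,i},w_{v,i})$ has mean at least $hm\ge32$, and its variance is at most its mean. By Chebyshev's inequality, $H_I(u,v)\ge hm/2$ with probability at least $7/8$. By \eqref{eq:adm}, both $u$ and $v$ lie in $\cL_J(y_J)$ with probability at least $1/2$. These two events and \eqref{eq:factor} hold together with probability at least $1/4$ over $I$.

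\emph{Step 3: integration over the held-out symbols.} Let $\mathcal P_J(y_J)$ be the set of ordered pairs $u\perp v$ in $\cL_J(y_J)$ with $H_I(u,v)\ge hm/2$. This set has at most $\Lambda^2$ elements and does not depend on $y_I$. Step 2 shows that, for every $y$,
\[
\sum_{u\text{ beaten at }y}\mu(u,y)\le4e^{hm/4}\,\E_I\Biggl[r_J(y_J)\sum_{(u,v)\in\mathcal P_J(y_J)}\sqrt{W_u(y_I)W_v(y_I)}\Biggr].
\]
For each pair in the sum, the integral over $y_I$ is $\prod_{i\in I}(1-H(w_{u,i},w_{v,i}))\le e^{-hm/2}$. Integrating over $y_J$ and using \eqref{eq:Rp}, we obtain
\[
P_{\rm b}\le4\Lambda^2e^{-hm/4}R_p\le4\Lambda^2e^{-hm/8}\bigl(R+e^{-E_0n}\bigr)\le\tfrac15\bigl(R+e^{-E_0n}\bigr).
\]
The last inequality holds because $hm/8\ge\ln20+2\ln\Lambda$. Substituting into \eqref{eq:Rsplit} and solving for $R$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m\ge n$, then $P_p^*(s)=1-1/|\cC|\ge1/2$, and \eqref{eq:main} is trivial. Assume $m<n$, so that $|\cS|\le e^{\zeta n/2}$.

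Fix any distribution $\rho$ on $\cS$. Put $\widetilde\rho(s)=\max\{\rho(s),e^{-\zeta n}\}$ and $Z=\sum_s\widetilde\rho(s)\le1+e^{-E_0n}$. Apply Lemma~\ref{lem:prune} with
\[
\cU=\cC\times\cS,\qquad \pi(x,s)=\frac{\widetilde\rho(s)}{Z|\cC|},\qquad\Lambda=|\cS|.
\]
The list $\cL_J(y_J)$ pairs each path with its ML codeword based on $y_J$. Thus $\varepsilon=Z^{-1}\sum_s\widetilde\rho(s)P_p^*(s)$.

Under (S1), two hypotheses conflict when their codewords differ. A nonempty conflict-free set then determines a codeword, which we return. Under (S2), two hypotheses conflict when their paths differ. A nonempty conflict-free set then determines a path, and we return the ML codeword for that path. This adds at most $\varepsilon$ to the error probability. In either case we obtain a blind decoder with
\begin{equation}
\sum_s\rho(s)P(s)\le6\sum_s\widetilde\rho(s)P_p^*(s)+\tfrac32Ze^{-E_0n}
\le6\sum_s\rho(s)P_p^*(s)+9e^{-E_0n}.
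\label{eq:bayes}
\end{equation}

The randomized decoders form a convex, weak-$*$ compact subset of $(L^\infty)^{|\cC|}$, on which each $P(s)$ is continuous and affine. Their error vectors therefore form a compact convex subset of $\mathbb R^{\cS}$. By the minimax theorem, the payoff $\sum_s\rho(s)[P(s)-6P_p^*(s)]$ has a saddle point. By \eqref{eq:bayes}, its value is at most $9e^{-E_0n}$, so the saddle-point decoder satisfies \eqref{eq:main}. This decoder minimizes the average error under the saddle-point weights $\rho$. Almost everywhere, it therefore selects among the maximizers of the $\rho$-mixture likelihood.

Finally, \eqref{eq:mainL} follows from \eqref{eq:main}, Lemma~\ref{lem:erase}, and $np\le m$.
\end{proof}

The minimax weights can be replaced by explicit ones, of the kind used in \cite{fm}, at the cost of a factor $|\cS|$.

\begin{corollary}[Explicit Weights and Finite Query Budgets]
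\label{cor:explicit}
Under the assumptions of Theorem~\ref{thm:main}, let $b(s)$ be any upper bound on the right-hand side of \eqref{eq:main}, and take $\rho(s)\propto1/b(s)$. Then $P(s)\le|\cS|\,b(s)$ for every $s$, under any tie rule.

Suppose also that an informed decoder with error probability $\epsilon(s)$ is given for each path. Run all of them, and return the candidate that comes first in this mixture order. The error probability on $s$ is at most $\epsilon(s)+|\cS|\,b(s)$.
\end{corollary}

\begin{proof}
The mixture order minimizes $\sum_sP(s)/b(s)$, and Theorem~\ref{thm:main} bounds this minimum by $|\cS|$. The second decoder is correct whenever the mixture decoder and the informed decoder for the true path are both correct.
\end{proof}

If the informed decoders are GRAND with abandonment after $\tau$ queries, the total budget is $|\cS|\tau$. The query exponent is unchanged when $|\cS|=e^{o(n)}$.

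\section{Within-Block Switching}

Let $\Theta=\{1,\ldots,K\}$ be fixed. Let $\cS_n(S)$ contain the paths with at most $S$ switches, and put $\Gamma_n=\ln|\cS_n(S_n)|$. Counting switch positions and states gives
\begin{equation}
\Gamma_n\le S_n\ln(en/S_n)+(S_n+1)\ln K,
\label{eq:count}
\end{equation}
where the first term is zero if $S_n=0$.

\begin{theorem}[Fixed-Code Reliability under Switching]
\label{thm:switch}
Assume (R). For every code sequence satisfying (S1) with fixed $\delta$ and $\gamma$, the orders of Theorem~\ref{thm:main} have the following properties.
\begin{itemize}
\item[(a)] If $S_n=o(n)$, then, uniformly over $s\in\cS_n(S_n)$,
\[
P(s)\le e^{o(n)}\bigl(P^*(s)+e^{-E_0n}\bigr).
\]
With uniform weights, which do not depend on the code, the same bound holds between $\max_sP(s)$ and $\max_sP^*(s)$.
\item[(b)] If $S_n\ln n=O(\sqrt n)$, then $P(s)\to0$ along every sequence of admissible paths on which $P^*(s)\to0$, however slowly.
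\end{itemize}
If $S_n=0$ and rows of different states are distinct, then (S1) is not needed. There are constants $C,E_0>0$, depending only on the channel family, such that every code of every length has a mixture order with $P(s)\le C(P^*(s)+e^{-E_0n})$ on each constant path.
\end{theorem}

\begin{proof}
Use \eqref{eq:mainL} with $L=\min\{-\ln P^*(s),E_0n\}$. In (a), \eqref{eq:count} gives $m=o(n)$. The claim for uniform weights follows from Corollary~\ref{cor:explicit} with constant $b$. In (b), $m=O(\sqrt n)$ and $L\to\infty$, so $-L+O(\sqrt L)\to-\infty$. For constant paths, (S2) holds with $\delta=1$, and $m$ is a constant.
\end{proof}

One channel shows that these statements are sharp. It has a binary input $x$ and two states. With probability $1/3$, the output is an erasure. Otherwise it is a pair $(t,z)$, where $t$ is uniform on $\{1,2\}$ and, in state $k$,
\begin{equation}
z=x\ \text{ if }t=k,\qquad z\text{ is an independent fair bit if }t\ne k.
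\label{eq:example}
\end{equation}
Condition (R) holds with $\kappa=1/3$, and the four rows are distinct. On every path, an informed receiver sees a binary erasure channel with erasure probability $2/3$. Any two rows $f,g$ from different states satisfy
\[
\sum_y\sqrt{f(y)g(y)}=\omega\coloneqq\frac{1+\sqrt2}{3}.
\]

\begin{theorem}[Limits of Fixed-Code Reliability]
\label{thm:converse}
For the channel \eqref{eq:example}, the following statements hold with an absolute constant $c>0$.
\begin{itemize}
\item[(a)] Suppose $S_n\ln n/\sqrt n\to\infty$. For all large $n$, there are binary linear codes of minimum distance at least $n/10$ such that, on every path,
\[
P^*(s)\le P^*_{c\Gamma_n/n}(s)\le e^{-c\Gamma_n^2/n}\longrightarrow0,
\]
whereas every sequence of blind decoders has $\max_{s\in\cS_n(S_n)}P(s)\to1$.
\item[(b)] For $1\le d\le n$, the code $\{0^n,1^d0^{n-d}\}$ has $P^*(s)=\frac12(2/3)^d$ on every path. Every blind decoder has error probability at least $\frac14\,\omega^d\,2^{-\sqrt d/2}$ on one of the paths $1^n$ and $2^d1^{n-d}$.
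\end{itemize}
\end{theorem}

Part (a) shows that the budget in Theorem~\ref{thm:switch}(b) cannot be enlarged, and that the erasure count in \eqref{eq:main} cannot be $o(\ln|\cS|)$. For linear $S_n$, it gives a positive informed exponent together with blind error tending to one. The budget in Theorem~\ref{thm:switch}(a) therefore cannot be enlarged either.

Since $\omega>2/3$, part (b) with $d=n$ shows that some threshold $E_0$ is necessary. With $d=\lceil\delta n\rceil$, it shows that the threshold must tend to zero with $\delta$ as soon as one switch is allowed.

\begin{proof}
(a) We use the logarithmic description cost of a change point, familiar from source coding \cite{merhav}. Put
\[
S=\min\{S_n,\lfloor20^{-4}n\rfloor\},\qquad \ell=\lfloor n/S\rfloor\ge20^4,\qquad g=\tfrac12S\log_2\ell.
\]
Then $S\to\infty$ and $g\le n/10$. Treating $S\le n^{2/3}$ and $S>n^{2/3}$ separately shows that $g/\sqrt n\to\infty$. Moreover, $g\ge c'\Gamma_n$ for an absolute $c'>0$. This follows from \eqref{eq:count} if $S=S_n$, and from $\Gamma_n\le n\ln2$ otherwise.

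Draw a uniform binary $k\times n$ generator matrix with $k=\lceil n/3-g/2\rceil$, and let $p=g/(4n)$. After the additional erasures, the informed receiver sees a binomial number $N_p$ of input bits, with mean $n/3-g/12$. Given their positions, the corresponding columns have rank below $k$ with probability at most $2^{k-N_p}$. Split at $N_p=n/3-g/4$ and use Hoeffding's inequality. The average of $P_p^*$ over the matrix is at most
\[
e^{-g^2/(18n)}+2^{1-g/4}.
\]
The binary entropy of $1/10$ is below $2/3$ bit. Hence, with probability tending to one, every nonzero message has a codeword of weight at least $n/10$. Fix a matrix with this property whose $P_p^*$ is at most twice the displayed bound. Since $P_p^*$ does not depend on the path, this proves the informed bound for a small enough $c$.

For the blind bound, divide the first $S\ell$ positions into $S$ segments of length $\ell$. Let the state alternate, with the $j$th new state beginning at an offset $t_j\in\{1,\ldots,\ell\}$ of segment $j$. This defines $\ell^S$ admissible paths, at mutual Hamming distances $\sum_j|t_j-t_j'|$. Draw the path uniformly from them, and let $\overline W$ be the averaged channel. For every input $x$ and every such path $s$, subadditivity of the square root gives
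\[
\E\sqrt{\frac{\overline W(Y|x)}{W_s(Y|x)}}\le\ell^{-S/2}\Bigl(\frac{1+\omega}{1-\omega}\Bigr)^S\le\ell^{-S/2}\,10^S,\qquad Y\sim W_s(\cdot|x).
\]
Thus $\overline W/W_s\ge\ell^{-S/2}=2^{-g}$ with probability at most $(10\ell^{-1/4})^S\le2^{-S}$.

Let $\nu$ be the output law under a uniform input on $\{0,1\}^n$. It does not depend on the path, and $W_s(Y|x)/\nu(Y)=2^N$ with $N$ binomial with parameters $(n,1/3)$. For any $\lambda>0$, the probability of correct decoding is at most
\[
\Pp\{\overline W(Y|X)>\lambda\nu(Y)\}+\lambda/|\cC|,
\]
as is seen by splitting each decoding region according to this event \cite{vh}. With $\lambda=2^{n/3-3g/4}$, the bound is at most $\Pp\{N>n/3+g/4\}+2^{-S}+2^{-g/4}$, which tends to zero.

(b) The informed error probability is that of a repetition code of length $d$ on the erasure channel. Let $f_0$ be the output law for $0^n$ on the path $1^n$. Let $f_1$ be the output law for $1^d0^{n-d}$ on the path $2^d1^{n-d}$. The two path error probabilities sum to at least $\frac12\sum_y\min\{f_0,f_1\}$.

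On the common support, $f_0/f_1=2^D$, where $D$ is the number of symbols $(1,0)$ minus the number of symbols $(2,1)$ among the first $d$ outputs. Under the product law $\omega^{-d}\sqrt{f_0f_1}$, the variable $D$ has mean zero and variance at most $d$. By Jensen's inequality,
\[
\sum_y\min\{f_0,f_1\}=\omega^d\,\E\,2^{-|D|/2}\ge\omega^d\,2^{-\sqrt d/2}.\qedhere
\]
\end{proof}

Without any distance assumption, a fixed fraction of the worst-path exponent still survives. The \emph{envelope order} queries by nonincreasing $\max_{s\in\cS}W_s(y|z(y)\oplus e)$ and does not depend on the code. Give it and all informed ML decoders the same deterministic tie rule. Let $D_x^s$ be the ML region of $x$ on path $s$. For a pair of paths $s,s'$, put
\[
G_{x,x'}=D_x^s\cap D_{x'}^{s'},\qquad
f_{x,x'}=\min\{W_s(\cdot|x),W_{s'}(\cdot|x')\},\qquad
\Psi(s,s')=\frac1{|\cC|}\sum_{x\ne x'}\int_{G_{x,x'}}f_{x,x'}.
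\]
The envelope order returns the ML word $x'$ of a maximizing path $s'$. If the informed decoder correctly returns $x\ne x'$, then $y\in G_{x,x'}$ and $W_s(y|x)=f_{x,x'}(y)$. Therefore
\begin{equation}
P(s)\le P^*(s)+\sum_{s'\ne s}\Psi(s,s').
\label{eq:envelope}
\end{equation}

\begin{proposition}[Codes of Arbitrary Distance]
\label{prop:any}
Assume (R), and suppose that any two rows of different states satisfy $H\ge\gamma>0$. Put $\xi=\gamma/(\gamma+\ln(1/\kappa))$. For every code and every finite $\cS$, the envelope order satisfies
\[
\max_sP(s)\le8|\cS|\Bigl(\max_sP^*(s)\Bigr)^{\xi}.
\]
\end{proposition}

\begin{proof}
On $G_{x,x'}$, any decoder fails for at least one of $(x,s)$ and $(x',s')$. Hence $\Psi(s,s')$ is at most the sum of the error probabilities of any decoder on $s$ and $s'$.

Put $\epsilon=\max_sP^*(s)$ and fix an integer $k\ge0$. Hold out $k$ positions where $s$ and $s'$ differ, or all of them if there are fewer. Decode the remaining observations by ML under each path. Since $q\le w/\kappa$ for every row $w$, the candidate of the true path is wrong with probability at most $\kappa^{-k}\epsilon$. If all differing positions were held out, the two candidates agree. Otherwise, choose between the two codeword--path pairs by their likelihoods on the held-out positions. By the Bhattacharyya bound, a correct candidate loses with conditional probability at most $e^{-\gamma k}$. Thus
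\[
\Psi(s,s')\le2\bigl(\kappa^{-k}\epsilon+e^{-\gamma k}\bigr).
\]
Take $k=\lfloor(\xi/\gamma)\ln(1/\epsilon)\rfloor$, or let $k\to\infty$ if $\epsilon=0$. Then $\Psi(s,s')\le2(1+e)\epsilon^\xi$, and \eqref{eq:envelope} completes the proof.
\end{proof}

\section{Pilot-Free Decoding under Drift}

Let $\Theta$ be a compact subset of a Euclidean space. Let $\cY$ be finite, or a Euclidean space with Lebesgue measure. We allow the parameter to move at every channel use.

\begin{theorem}[Fixed-Code Reliability under Drift]
\label{thm:drift}
Suppose that $w_\theta(y|x)$ is positive and jointly continuous in $(\theta,y)$ and has an integrable envelope. Suppose also that $w_\theta(\cdot|x)\ne w_{\theta'}(\cdot|x')$ whenever $x\ne x'$. For every $\delta>0$ there is $E_0>0$ with the following property. If $V_n=o(n)$, every code sequence of minimum distance at least $\delta n$ has blind decoders with
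\[
P(\theta^n)\le e^{o(n)}\bigl(P^*(\theta^n)+e^{-E_0n}\bigr),
\]
uniformly over the paths with $\sum_{i=2}^n\|\theta_i-\theta_{i-1}\|\le V_n$.
\end{theorem}

\begin{proof}
Let $q$ be uniform on the unit ball, or on $\cY$ if it is finite. Positivity and compactness give (R). Dominated convergence makes $H$ continuous in $(\theta,\theta')$, so (S1) holds for some $\gamma>0$. These constants fix $E_0$.

Fix $\eta>0$. Choose a compact set $\cK$ that contains the support of $q$ and satisfies $\int_{\cK^c}\bar w\le\kappa\eta$. \emph{Clip} an observation by replacing it with a sample from $q$ whenever it lies outside $\cK$. The clipped density satisfies $\widetilde w_\theta\le(1+\eta)w_\theta\mathbf 1_{\cK}$. Since $\ln w$ is uniformly continuous on $\Theta\times\cK$, there is $r>0$ such that
\begin{equation}
\widetilde w_\theta(\cdot|x)\le e^{2\eta}w_{\theta'}(\cdot|x)\qquad\text{whenever }\|\theta-\theta'\|\le r.
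\label{eq:clip}
\end{equation}

Take a finite $r/3$-net of $\Theta$, and approximate $\theta^n$ by a net-valued path $s$ as follows. Start at a net point nearest to $\theta_1$. Keep the current point until $\theta_i$ is more than $r$ away from it, and then move to a nearest net point. Each move requires variation at least $2r/3$ since the previous one. Thus $s$ has at most $3V_n/(2r)=o(n)$ switches, and $\|\theta_i-s_i\|\le r$ for all $i$.

Clip the observations and apply the decoder of Theorem~\ref{thm:switch}(a) for these net-valued paths. Let $P_{\rm net}(s)$ be the error probability of that decoder without clipping. By \eqref{eq:clip},
\begin{equation}
P(\theta^n)\le e^{2\eta n}P_{\rm net}(s),\qquad P^*(s)\le e^{2\eta n}P^*(\theta^n).
\label{eq:transfer}
\end{equation}
For the second inequality, a receiver on path $s$ clips its observations and uses the ML rule of $\theta^n$. It follows that $P(\theta^n)\le e^{4\eta n+o(n)}(P^*(\theta^n)+e^{-E_0n})$ uniformly. The constant $E_0$ does not depend on the net, so we may let $\eta$ tend to zero sufficiently slowly with $n$.
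\end{proof}

\subsection{BPSK with Generalized-Gaussian Noise}

Let $Y=X+Z$ with $X\in\{-1,+1\}$, where $Z$ has density proportional to $\exp[-(|z|/\sigma)^\beta]$. As in \cite{razeghi}, let $\vartheta=(\beta,\ln\sigma)$ range over a compact rectangle $\Theta_0\subset(1,2)\times\mathbb R$. The rows are positive and continuous, and they have an envelope with exponential tails. Rows of different inputs have different means. Theorem~\ref{thm:drift} therefore applies. When the parameter is constant within each block, a sharper bound holds.

\begin{corollary}[Arbitrary Block-to-Block Drift without Pilots]
\label{cor:ggn}
For every $\delta>0$ there are $C,E_0>0$, depending only on $\delta$ and $\Theta_0$, with the following property. Every code of length $n\ge2$ and minimum distance at least $\delta n$ has a blind decoder such that
\[
P(\vartheta)\le C\exp\Bigl(-L+C\sqrt{L/n}\,\ln n\Bigr)
\]
whenever $\vartheta\in\Theta_0$, $0\le L\le E_0n$, and $P^*(\vartheta)\le e^{-L}$.
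\end{corollary}

\begin{proof}
Enlarging $C$ covers any bounded range of $n$, so let $n$ be large. Clip to $\cK=[-n,n]$. The envelope has mass at most $\kappa/n$ outside $\cK$. On $\cK$, the gradient of $\ln w_\vartheta$ in $\vartheta$ is $O(1+|y|^3)=O(n^3)$. Hence \eqref{eq:clip} holds with $r=n^{-4}$ and $\eta=O(1/n)$. Apply Theorem~\ref{thm:main} to the $O(n^8)$ constant paths of an $r$-net, for which $m=O(\ln n)$. The factors in \eqref{eq:transfer} are now bounded. The claim follows from \eqref{eq:mainL} with $[L-2\eta n]^+$ in place of $L$.
\end{proof}

Each block is decoded on its own, so the variation between blocks is unrestricted. The blind error probability is within a polynomial factor of $\max\{P^*,e^{-E_0n}\}$. It is within a constant factor of $P^*$ whenever $P^*\ge e^{-n/\ln^2n}$.

\section{Single-Letter Evaluation of the Threshold}

Let $\Theta$ and $\cY$ be finite, and let all transition probabilities be at least $w_{\min}>0$. Index the rows by $a\in\A\times\Theta$ and write them as $w_a$. Let $\lambda$ be the law of a pair of row indices $(\mathsf A,\mathsf B)$. For a conditional law $V(y|a,b)$, put
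\[
F_\lambda(V)=\max\bigl\{\E_\lambda D(V(\cdot|\mathsf A,\mathsf B)\|w_{\mathsf A}),\ \E_\lambda D(V(\cdot|\mathsf A,\mathsf B)\|w_{\mathsf B})\bigr\}.
\]
This function is strictly convex on the support of $\lambda$. Let $V^\lambda$ be its minimizer. Let $V^\lambda_1(y|a)$ and $V^\lambda_2(y|b)$ be the laws of the output given one index under $\lambda\times V^\lambda$. Define
\begin{equation}
E(\lambda)=\max\bigl\{\E_\lambda D(V^\lambda_1(\cdot|\mathsf A)\|w_{\mathsf A}),\ \E_\lambda D(V^\lambda_2(\cdot|\mathsf B)\|w_{\mathsf B})\bigr\}.
\label{eq:Elambda}
\end{equation}
Thus $V^\lambda$ describes the most likely confusion between two hypotheses. The quantity $E(\lambda)$ measures how atypical this confusion looks from one of them alone.

\begin{theorem}[Single-Letter Threshold]
\label{thm:single}
Suppose that $E(\lambda)\ge E_*$ for the joint type $\lambda$ of every pair $(x,s),(x',s')\in\cC\times\cS$ with $x\ne x'$ and $s\ne s'$. Then the envelope order satisfies
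\[
\max_sP(s)\le(n+1)^C|\cS|\Bigl(\max_sP^*(s)+e^{-nE_*}\Bigr),
\]
where $C$ depends only on the channel family. Under (S1), one may take for $E_*$ the minimum of $E(\lambda)$ over all $\lambda$ under which the two inputs differ with probability at least $\delta$. Under (S2), the same holds with states in place of inputs. In each case the minimum is positive.
\end{theorem}

\begin{proof}
Write $\lesssim$ for inequality up to a factor $(n+1)^C$. Fix $s\ne s'$. By \eqref{eq:envelope}, it suffices to prove
\begin{equation}
\Psi(s,s')\lesssim P^*(s)+P^*(s')+e^{-nE_*}.
\label{eq:psi}
\end{equation}

\emph{Step 1: boundaries.} Let $\partial G$ contain the points of $G$ that have a Hamming neighbor outside $G$. Changing one output changes its probability by a factor of at most $1/w_{\min}$. Hence
\[
W_s(\partial D_x^s|x)\le\frac{n|\cY|}{w_{\min}}\,W_s\bigl((D_x^s)^c\,|\,x\bigr).
\]
The sets $G_{x,x'}$ are disjoint, and $\partial G_{x,x'}\subset\partial D_x^s\cup\partial D_{x'}^{s'}$. Regarding $f_{x,x'}$ as a measure, we obtain
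\begin{equation}
\frac1{|\cC|}\sum_{x\ne x'}f_{x,x'}(\partial G_{x,x'})\lesssim P^*(s)+P^*(s').
\label{eq:boundary}
\end{equation}

\emph{Step 2: transport to the dominant type.} This is a path argument in the spirit of \cite{js}. Fix $x\ne x'$, and abbreviate $G=G_{x,x'}$ and $f=f_{x,x'}$. Let $\lambda$ be the joint type of the two row sequences. The measure $f$ is uniform on each conditional type class $T_V$. By the method of types \cite{ck}, $f(T_V)$ equals $e^{-nF_\lambda(V)}$ up to polynomial factors.

Start from any conditional type $V$. Round the points $V+\frac jn(V^\lambda-V)$, $0\le j\le n$, to conditional types, changing each count by less than one. Use a rounding of the last point that depends only on $\lambda$, and call its class $T^*$. Join consecutive rounded types by a bounded number of single-symbol changes. We obtain classes $T_0=T_V,T_1,\ldots,T_k=T^*$ with $k=O(n)$, each within $O(1)$ counts of the segment from $V$ to $V^\lambda$.

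A change of $O(1)$ counts alters $nF_\lambda$ by $O(\ln(n+1))$. By convexity, $F_\lambda\le F_\lambda(V)$ on the segment. Hence $f(T_0)\lesssim f(T_j)$ for every $j$.

Draw a word uniformly from $T_0$, and make each single-symbol change at a uniformly chosen eligible position. By permutation symmetry, the $j$th word is uniform on $T_j$. A walk that starts in $G$ either ends in $G$ or visits $\partial G$. Therefore
\[
\frac{|G\cap T_0|}{|T_0|}\le\frac{|G\cap T^*|}{|T^*|}+\sum_{j<k}\frac{|\partial G\cap T_j|}{|T_j|}.
\]
Multiply by $f(T_0)$ and sum over the polynomially many starting types. This gives
\begin{equation}
f(G)\lesssim f(G\cap T^*)+f(\partial G).
\label{eq:transport}
\end{equation}

\emph{Step 3: mass at the dominant type.} Fix $\lambda$, and suppose that the first term attains the maximum in \eqref{eq:Elambda}. For fixed $x$, let $x'$ range over the words that give joint type $\lambda$. The corresponding sets $G_{x,x'}\cap T^*$ are disjoint. They all lie in one conditional type class given $(x,s)$, whose type is within $O(1)$ counts of $V_1^\lambda$. Their total $W_s(\cdot|x)$-probability is therefore $\lesssim e^{-nE(\lambda)}$. If the second term attains the maximum, fix $x'$ instead and use $W_{s'}(\cdot|x')$.

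Average over the fixed word and sum over the polynomially many $\lambda$. Together with \eqref{eq:boundary} and \eqref{eq:transport}, this proves \eqref{eq:psi}.

\emph{Step 4: positivity.} Suppose that $w_{\mathsf A}\ne w_{\mathsf B}$ with positive $\lambda$-probability. Put $Z_t(a,b)=\sum_yw_a(y)^{1-t}w_b(y)^t$. The function $t\mapsto\E_\lambda\ln Z_t$ is strictly convex and vanishes at $0$ and $1$. It has a unique minimizer $t\in(0,1)$, at which it is negative. The law $w_a^{1-t}w_b^t/Z_t(a,b)$ minimizes the $(1-t,t)$-weighted sum of the two terms in $F_\lambda$. Stationarity in $t$ makes those terms equal. This law is therefore $V^\lambda$.

If $E(\lambda)=0$, then $V_1^\lambda(\cdot|a)=w_a$ for every $a$ of positive probability. Equivalently,
\[
w_a(y)^t=\E_\lambda\bigl[w_{\mathsf B}(y)^t/Z_t(\mathsf A,\mathsf B)\,\big|\,\mathsf A=a\bigr].
\]
Take logarithms, apply Jensen's inequality, and average over $a$. This gives $\E_\lambda\ln w_{\mathsf A}(y)>\E_\lambda\ln w_{\mathsf B}(y)$. The identity $V_2^\lambda(\cdot|b)=w_b$ gives the opposite strict inequality, a contradiction. So $E(\lambda)>0$.

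The unique minimizer $t$ is continuous in $\lambda$ on this set of laws, and hence so is $E(\lambda)$. The two sets in the statement are compact subsets of it under (S1) and (S2), respectively. Their minima are therefore positive.
\end{proof}

The threshold can be exact. Let $0<\alpha<\alpha'<1/2$, and consider the two constant binary symmetric channels with crossover probabilities $\alpha$ and $1-\alpha'$. Write $d(\cdot\|\cdot)$ for binary divergence. Let $\nu^*\in(\alpha,\alpha')$ solve $d(\nu^*\|\alpha)=d(\nu^*\|\alpha')$. The common value $C_*$ is the Chernoff information between the Bernoulli laws with parameters $\alpha$ and $\alpha'$.

\begin{corollary}[An Exact Blind Exponent]
\label{cor:exact}
For this pair of channels, let a binary code sequence have worst-channel informed exponent $E=\lim_n-\frac1n\ln\max_sP^*(s)$. The envelope order has worst-channel exponent at least $\min\{E,C_*\}$. If the codes are closed under complementation, the best blind exponent is exactly $\min\{E,C_*\}$.
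\end{corollary}

\begin{proof}
Let $X$ and $X'$ be the inputs of the first and second channel under $\lambda\times V^\lambda$. Put $\nu_1=\Pp\{Y\ne X\}$ and $\nu_2=\Pp\{Y=X'\}$, and let $c_\alpha(\nu)=-\nu\ln\alpha-(1-\nu)\ln(1-\alpha)$. Equality of the two terms in $F_\lambda(V^\lambda)$ means that $c_\alpha(\nu_1)=c_{\alpha'}(\nu_2)$. Both functions are increasing, and they agree at $\nu^*$. Thus either $\nu_1\ge\nu^*$ or $\nu_2<\nu^*$. By data processing,
\[
E(\lambda)\ge\max\{d(\nu_1\|\alpha),d(\nu_2\|\alpha')\}\ge C_*.
\]
Theorem~\ref{thm:single} now gives the lower bound.

A blind exponent cannot exceed $E$. If the code is closed under complementation, the decoder must distinguish each word on the first channel from its complement on the second. This is a test between $n$ Bernoulli($\alpha$) and $n$ Bernoulli($\alpha'$) variables. Its two error probabilities sum to at least $e^{-nC_*-o(n)}$, so the blind exponent cannot exceed $C_*$.
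\end{proof}

\section{Conclusion}

Under the stated regularity and separation conditions, not knowing the state path costs a prescribed code at most $O(1+\log|\cS|)$ random erasures, a constant factor, and an exponentially small floor. Codes of linear distance therefore keep their error exponents, up to a positive threshold, under sublinear switching or drift. They need no pilots, and the decoder returns a single codeword. The switching budgets $o(n)$ for exponents and $O(\sqrt n/\log n)$ for vanishing error are sharp in general. The constants in Theorem~\ref{thm:main} are too large to predict performance at short blocklengths. We have not determined the largest valid threshold for general families, and efficient enumeration in the mixture order remains a separate problem.

\begin{thebibliography}{99}
\bibitem{duffy} K.~R. Duffy, J.~Li, and M.~M\'edard, ``Capacity-achieving guessing random additive noise decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.
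\bibitem{solomon} A.~Solomon, K.~R. Duffy, and M.~M\'edard, ``Soft maximum likelihood decoding using GRAND,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 2020.
\bibitem{razeghi} B.~Razeghi, ``Soft GRAND under channel switching and drift,'' arXiv:2608.22685, 2026.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{ziv} J.~Ziv, ``Universal decoding for finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~4, 1985.
\bibitem{fl} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, 1998.
\bibitem{miyamoto} H.~K. Miyamoto and S.~Yang, ``Universal decoding over finite-state additive channels via noise guessing,'' arXiv:2501.12971, 2025.
\bibitem{razeghi2} B.~Razeghi, ``Soft GRAND under channel uncertainty: Minimax posterior-envelope ordering and Gallager-exponent preservation,'' arXiv:2609.29688, 2026.
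\bibitem{tamir} R.~Tamir and N.~Merhav, ``The MMI decoder is asymptotically optimal for the typical random code and for the expurgated code,'' arXiv:2007.12225, 2020.
\bibitem{elkayam} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887, 2026.
\bibitem{fm} M.~Feder and N.~Merhav, ``Universal composite hypothesis testing: A competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{akirav} Y.~Akirav and N.~Merhav, ``Competitive minimax universal decoding for several ensembles of random codes,'' arXiv:0707.4507, 2007.
\bibitem{tz} J.-P. Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol.~9, no.~5, 2000.
\bibitem{ru} A.~Rudra and S.~Uurtamo, ``Two theorems in list decoding,'' arXiv:1001.1781, 2010.
\bibitem{psw} F.~Pernice, O.~Sprumont, and M.~Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' arXiv:2410.20020, 2024.
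\bibitem{bodet} D.~Bodet, M.~M\'edard, M.~Rangaswamy, and K.~Duffy, ``The benefit of decoder-provided pilots in highly dynamic channels,'' arXiv:2605.00761, 2026.
\bibitem{choi} G.~Choi and N.~Lee, ``Learning while transmitting: Pilotless polar coded modulation for short packet transmission,'' arXiv:2602.17979, 2026.
\bibitem{birge} L.~Birg\'e, ``Model selection via testing: An alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, no.~3, 2006.
\bibitem{merhav} N.~Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~6, 1993.
\bibitem{vh} S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, 1994.
\bibitem{js} M.~Jerrum and A.~Sinclair, ``Approximating the permanent,'' \emph{SIAM J. Comput.}, vol.~18, no.~6, 1989.
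\end{thebibliography}

\end{document}
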